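# Query Answering Is Decidable for Relational First-order Ontologies Preserved under Coherent Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded-based rule languages have been characterized among tuple-generating dependencies (TGDs) by preservation under union-like operations. We show that a property of this kind gives decidability without any restriction on the shape of the ontology. A *coherent union* of a structure is a union of any number of its copies in which only copies of the same element may coincide. For first-order sentences over relational signatures without constants that are preserved under coherent unions, satisfiability and the answering of unions of conjunctive queries are decidable and finitely controllable. If preservation is assumed only over finite structures, the finite versions of both problems are decidable. The data complexity is in coNP, and in PTime if the sentence is also preserved under direct products. The same conclusions hold for sentences whose models are closed under binary unions. The proofs rest on a construction of coherent unions on which a given first-order sentence collapses to guarded negation logic. We also use it to characterize frontier-guarded TGDs within constant-free first-order logic over finite structures.

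## 1 Introduction

Linear, guarded and frontier-guarded TGDs are among the main languages for querying data through an ontology [Calì et al., 2012; Baget et al., 2011]. Query answering under these rules is decidable, is polynomial in the size of the data, and gives the same answers over finite models as over all models. The usual proofs of these facts depend on the syntax of the rules.

Zhang, Zhang and Jiang [2020] gave characterizations of these languages by preservation under union-like operations. They suggested that this kind of modularity explains why the languages behave well. Their theorems, however, assume that the ontology is already a set of TGDs. This leaves a basic question open: does preservation under unions by itself make reasoning decidable?

The standard methods do not settle this. First-order sentences preserved under union-like operations need not be expressible in a guarded logic, and for the operation studied here their validity problem is undecidable (Example 3). Tree-like models do not suffice for finite controllability [Ostropolski-Nalewaja and Thomazo, 2026]. Over finite structures compactness is unavailable, and the characterization by Zhang et al. that leads from first-order logic to rules fails there.

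In this work we answer the question positively for *coherent unions*, over relational signatures without constants. Coherent unions extend the isomorphic unions of Zhang et al. by allowing any number of copies and any pattern of overlaps. Our results are as follows.

- If a first-order sentence is preserved under coherent unions, then satisfiability and query answering are decidable and finitely controllable. If it is preserved only in the finite, then finite satisfiability and finite query answering are decidable (Theorem 4). Preservation under binary unions, exactly as defined by Zhang et al., also suffices (Theorem 9).
- For these sentences the data complexity is in coNP. With preservation under direct products it is in PTime (Theorem 11).
- Over finite structures, frontier-guarded TGDs are characterized within first-order logic by retracts, direct products, coherent unions and one fixed three-element model (Theorem 12).

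The main tool is a collapse theorem that applies to every first-order sentence (Theorem 5). It is proved by gluing copies of a structure along cosets in a vector space.

## 2 Preliminaries

### 2.1 Notations and Conventions

Signatures are finite and consist of relation symbols of positive arity. Formulas may use equality. Structures $\mathcal A,\mathcal B,\dots$ have nonempty domains $A,B,\dots$, and $\mathcal A|_P$ is the substructure induced by $P$. The *union* of a family of structures is formed by uniting their domains and their relations. We call $\mathcal A$ a *retract* of $\mathcal B$ if there are homomorphisms $\mathcal A\to\mathcal B\to\mathcal A$ that compose to the identity.

A *fact* of $\mathcal A$ is an expression $R(\vec a)$ with $\vec a\in R^{\mathcal A}$. The *nodes* of $\mathcal A$ are its elements and its facts. The *entries* of a fact are the elements occurring in it, and an element is its own only entry. A tuple, possibly empty, is *guarded* if all its components are entries of one node.

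A partial map $\alpha$ between structures *respects* a set of formulas if each of them has the same truth value at $\vec a$ and at $\alpha\vec a$, for all tuples $\vec a$ from the domain of $\alpha$. The *$m$-type* of a tuple is the set of formulas of quantifier rank at most $m$ that it satisfies. We write $\equiv_m$ for agreement on sentences of rank at most $m$. We use compactness, saturated models and Ehrenfeucht–Fraïssé games freely.

A statement with square brackets is to be read twice: once with all the bracketed words, and once with none.

### 2.2 Rules, Queries and Guarded Negation

A *TGD* is a sentence $\forall\vec x(\beta(\vec x)\to\exists\vec y\,\gamma(\vec x,\vec y))$, where $\beta$ and $\gamma$ are conjunctions of relational atoms and every variable of $\vec x$ occurs in $\beta$. The body $\beta$ may be empty. The TGD is *frontier-guarded* if the variables of $\vec x$ that occur in $\gamma$, if any, occur together in one atom of $\beta$.

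A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, possibly with equalities. A *UCQ* is a finite disjunction of CQs. A *database* $D$ is a finite set of facts. *[Finite] query answering* asks, for a sentence $\varphi$, a database $D$, a UCQ $q$ and a tuple $\vec a$ from $D$, whether $q[\vec a]$ holds in every [finite] model of $\varphi$ that contains the facts of $D$. We call $\varphi$ *finitely controllable* if the two versions always agree.

The formulas of *guarded negation logic* (GNFO) are built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\theta$, where $\alpha$ is an atom, possibly an equality, that contains all free variables of $\theta$. Up to equivalence, GNFO sentences are closed under Boolean operations and include the frontier-guarded TGDs. We use the following result.

**Theorem 1** ([Bárány et al., 2015]). *Satisfiability of GNFO sentences is decidable, and every satisfiable GNFO sentence has a finite model.*

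## 3 Preservation under Coherent Unions

### 3.1 Coherent Unions

A structure $\mathcal B$ is a *coherent union* of $\mathcal A$ if $\mathcal B=\bigcup_{i\in I}\mathcal A_i$ and there are isomorphisms $p_i:\mathcal A\to\mathcal A_i$ such that
$$p_i(a)=p_j(b)\ \text{ implies }\ a=b .$$
The *projection* $\pi:p_i(a)\mapsto a$ is then a homomorphism. So each copy $\mathcal A_i$ is an induced substructure and a retract of $\mathcal B$. A coherent union of a coherent union of $\mathcal A$ is again a coherent union of $\mathcal A$.

A sentence is *preserved under coherent unions [in the finite]* if every [finite] coherent union of a [finite] model is a model.

**Proposition 2.** *Let $\mathcal B$ be a coherent union of $\mathcal A$, let $\theta$ be a GNFO formula, and let $\vec b$ be a guarded tuple of $\mathcal B$. Then $\mathcal B\models\theta[\vec b]$ iff $\mathcal A\models\theta[\pi\vec b]$. In particular, $\mathcal A$ and $\mathcal B$ satisfy the same GNFO sentences.*

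*Proof.* We show by simultaneous induction, for all tuples, that $\mathcal B\models\theta[\vec b]$ implies $\mathcal A\models\theta[\pi\vec b]$, and that $\mathcal A\models\theta[\vec a]$ implies $\mathcal B\models\theta[p_i\vec a]$. Only negation needs an argument. A guarded tuple $\vec b$ lies in a copy, so $\vec b=p_i\pi\vec b$ for some $i$. Hence each implication for $\alpha\wedge\neg\theta$ follows from the other implication for $\theta$. The same observation gives the proposition. ∎

The isomorphic unions of Zhang et al. are coherent unions, so our preservation property implies theirs. For finite sets of TGDs the two coincide, by their characterization of frontier-guarded TGDs and Proposition 2. In full first-order logic, the preserved sentences go well beyond GNFO.

**Example 3.** The sentence
$$\forall x\,\big(P(x)\to\exists y\exists z\,(E(x,y)\wedge E(x,z)\wedge y\ne z\wedge\neg E(y,z))\big)$$
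is preserved, because every element lies in an induced copy. It fails in the structure with facts $P(a),E(a,b)$, but holds in the union of two copies that share only $a$. So it is not expressible in GNFO.

Next, let $\psi$ be any sentence in which $E$ does not occur, and consider
$$\psi\vee\exists x\exists y\,(x\neq y\wedge\neg E(x,y)).$$
A coherent union of $\mathcal A$ is either isomorphic to $\mathcal A$ or has two elements with the same projection, and no fact contains two such elements. So this sentence is preserved. It is valid iff $\psi$ is valid. Thus validity is undecidable for preserved sentences.

Satisfiability behaves differently. The following is our main result.

**Theorem 4.** *Let $\varphi$ be a first-order sentence that is preserved under coherent unions [in the finite]. From $\varphi$ one can compute a GNFO sentence $\varphi^*$ such that, for every GNFO sentence $\chi$ over a possibly larger signature, the following are equivalent:*

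1. *$\varphi\wedge\chi$ has a [finite] model;*
2. *$\varphi^*\wedge\chi$ has a model;*
3. *$\varphi\wedge\chi$ has a finite model.*

*Consequently, one algorithm decides [finite] satisfiability and [finite] query answering for all such $\varphi$. If $\varphi$ is preserved on all structures, then it is finitely controllable, and it has a finite model whenever it has a model.*

The algorithm does not test the preservation property. It is correct whenever the property holds.

### 3.2 The Collapse Theorem

Theorem 4 follows from a statement that assumes no preservation.

**Theorem 5.** *Given a finite set $\Delta$ of first-order sentences, one can compute a GNFO sentence $\varphi^*$ for each $\varphi\in\Delta$ such that the following holds. Every structure $\mathcal A$ has a coherent union $\Theta(\mathcal A)$, finite if $\mathcal A$ is finite, with*
$$\Theta(\mathcal A)\models\varphi\iff\mathcal A\models\varphi^*\qquad\text{for all }\varphi\in\Delta .$$

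To prove it we need some notions and three lemmas.

**Bundles.** All vector spaces are over $\mathbb F_2$. A *bundle* over a set $Y$ is a vector space $U$ with a subspace $U_x$ for each $x\in Y$. Its *support* is $\{x:U_x\ne0\}$. For an extra symbol $*$ we put $U_*=0$. Direct sums of bundles are defined by $(U\oplus V)_x=U_x\oplus V_x$.

Fix positive integers $s$ and $M$. A bundle is *small* if its dimension and the size of its support are both at most $s$. Let $G=G(Y)$ be the direct sum of $M$ copies of every small bundle over $Y$ whose space is some $\mathbb F_2^d$.

For a structure $\mathcal Y$, let $\Gamma(\mathcal Y)$ have the elements
$$[x,g]=(x,\ g+G_x)\qquad(x\in Y,\ g\in G)$$
and the facts $R([x_1,g],\dots,[x_j,g])$ for all $\vec x\in R^{\mathcal Y}$ and $g\in G$. So there is one copy of $\mathcal Y$ for each vector, and the copies $g$ and $g'$ share $x$ iff $g-g'\in G_x$. The structure $\Gamma(\mathcal Y)$ is a coherent union of $\mathcal Y$, and it is finite if $\mathcal Y$ is.

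**Lemma 6.** *Let $\vec g$ consist of at most $l$ vectors of $G$, and let $U$ be a direct sum of at most $l$ small bundles. If $M\ge l(s+1)$, then there is a decomposition of bundles $G\cong G^\circ\oplus U$ with $\vec g$ in $G^\circ$.*

*Proof.* The $M$ copies of a small bundle $V$ form $V\otimes\mathbb F_2^M$. The components of $\vec g$ in this summand lie in $V\otimes E$ for a subspace $E$ of dimension at most $ls$. Extending a basis of $E$ to $\mathbb F_2^M$ splits off $l$ copies of $V$ in which $\vec g$ vanishes. Do this for each $V$ that occurs in $U$. ∎

**Systems.** A *system* over $Y$ is a finite list of constraints $\lambda(\vec v,\vec\xi)\in U_z$. Here $\lambda$ is a linear form in variables $\vec v$ and unknowns $\vec\xi$, and $z\in Y\cup\{*\}$ is the *parameter* of the constraint. Equations are constraints with parameter $*$. The *size* of a system is the number of constraints. It *holds of* $\vec g$ in a bundle $U$ if it has a solution $\vec\xi$ in $U$ for $\vec v=\vec g$. The following facts are immediate.

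- **(S1)** The tuples of which a system holds form a subspace.
- **(S2)** A system holds of a tuple in a direct sum iff it holds of its component in every summand.
- **(S3)** A system that holds still holds when a parameter $*$ is replaced by an element.
- **(S4)** A system of size $k$ needs at most $k$ unknowns, since their coefficient matrix has rank at most $k$.

Let $\alpha$ be a finite partial bijection from $Y$ to $Y'$. For a system $\Sigma$, obtain $\alpha\Sigma$ by applying $\alpha$ to the parameters in its domain and replacing all other parameters by $*$. Tuples $\vec g$ in $G(Y)$ and $\vec g'$ in $G(Y')$ are *$k$-equivalent over $\alpha$* if the following holds for systems of size at most $k$: whenever $\Sigma$ holds of $\vec g$, $\alpha\Sigma$ holds of $\vec g'$, and whenever $\Sigma'$ holds of $\vec g'$, $\alpha^{-1}\Sigma'$ holds of $\vec g$. By (S3), this persists when $\alpha$ is extended.

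A finite partial bijection from $\Gamma(\mathcal Y)$ to $\Gamma(\mathcal Y')$ *$k$-covers* $\alpha$ if it can be written as $[x_j,g_j]\mapsto[\alpha x_j,g'_j]$ with $\vec g$ and $\vec g'$ $k$-equivalent over $\alpha$.

**Games.** The *$(r,l)$-game* on two structures has $r$ rounds. In each round Spoiler picks an $l$-tuple in one structure, and Duplicator extends the current partial bijection, initially empty, to its entries. A *strategy* is a way for Duplicator to complete all rounds. Its *outcomes* are the possible final bijections.

Let $\Phi_0$ consist of the Boolean combinations of GNFO formulas. Let $\Phi_{r+1}$ consist of the Boolean combinations of formulas $\exists\vec y\,\tau$ with $\tau\in\Phi_r$ and $\vec y$ possibly empty. Up to equivalence, every first-order formula lies in some $\Phi_r$.

The next lemma says that applying $\Gamma$ costs no rounds. The one after it says that applying $\Gamma$ often enough gains a block of quantifiers. Both are proved in the appendix.

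**Lemma 7.** *From $s,r,l$ and $k\geq1$ one can compute $l'$ and $M_0$ with the following property. If $M\ge M_0$, then for every strategy in the $(r,l')$-game on $\mathcal Y,\mathcal Y'$ there is a strategy in the $(r,l)$-game on $\Gamma(\mathcal Y),\Gamma(\mathcal Y')$ each of whose outcomes $k$-covers an outcome of the first strategy.*

**Lemma 8.** *From a finite set $\Delta_1\subseteq\Phi_1$ one can compute $s,t,k$ and a finite set $\Lambda^*$ of GNFO formulas, containing $x=y$, with the following property. Let $\mathcal Y_{i+1}=\Gamma(\mathcal Y_i)$ and $\mathcal Y'_{i+1}=\Gamma(\mathcal Y'_i)$ for $i<t$. For $i\le t$, let $\alpha_i$ be a partial bijection from $\mathcal Y_i$ to $\mathcal Y'_i$ of size at most $N$, where $M\ge(s+1)(s+N)$. If $\alpha_0$ respects $\Lambda^*$ and each $\alpha_{i+1}$ $k$-covers $\alpha_i$, then $\alpha_t$ respects $\Delta_1$.*

*Proof of Theorem 5.* We first remove one block of quantifiers.

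*Claim.* From a finite set $\Delta$ of $\Phi_{r+1}$-sentences one can compute $s,M,t$ and a finite set $\Delta'$ of $\Phi_r$-sentences such that, if $\mathcal A$ and $\mathcal A'$ agree on $\Delta'$, then $\Gamma^t(\mathcal A)$ and $\Gamma^t(\mathcal A')$ agree on $\Delta$.

The sentences of $\Delta$ are built from a finite set $\Delta_1\subseteq\Phi_1$ by Boolean operations and $r$ nested blocks of at most $l$ quantifiers, for some $l\ge 1$. Take $s,t,k,\Lambda^*$ from Lemma 8. Put $l_t=l$, and obtain $l_i$ from $l_{i+1}$ by Lemma 7. None of these numbers depends on $M$. So we may choose $M$ large enough for all $t$ uses of Lemma 7, and for Lemma 8 with $N=r\max_i l_i$.

Let $\vec x_1,\dots,\vec x_r$ be $l_0$-tuples of variables. Let $H_0$ consist of all conjunctions that decide every instance of a $\Lambda^*$-formula in these variables. Let $H_{j+1}$ consist of all conjunctions that decide every formula $\exists\vec x_{r-j}\,\eta$ with $\eta\in H_j$. Put $\Delta'=H_r\subseteq\Phi_r$.

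If $\mathcal A$ and $\mathcal A'$ agree on $\Delta'$, Duplicator can play the $(r,l_0)$-game so that after round $j$ both sides satisfy the same member of $H_{r-j}$. All outcomes then respect $\Lambda^*$. Applying Lemma 7 $t$ times gives a strategy in the $(r,l)$-game on $\Gamma^t(\mathcal A),\Gamma^t(\mathcal A')$. By Lemma 8 its outcomes respect $\Delta_1$. Hence the two structures agree on $\Delta$, which proves the claim.

Apply the claim repeatedly until a finite set $\Psi$ of $\Phi_0$-sentences remains. Let $\Theta$ be the composition of the resulting operations, with the one obtained last applied first. Then $\Theta(\mathcal A)$ is a coherent union of $\mathcal A$, and it is finite and computable when $\mathcal A$ is finite. The truth values of $\Psi$ in $\mathcal A$ determine those of $\Delta$ in $\Theta(\mathcal A)$.

Each truth assignment to $\Psi$ is expressed by a GNFO sentence. By Theorem 1 we can decide which of these are satisfiable and find a finite model $\mathcal B$ of each satisfiable one. Let $\varphi^*$ be the disjunction of those for which $\Theta(\mathcal B)\models\varphi$. ∎

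### 3.3 Decidability and Finite Controllability

*Proof of Theorem 4.* Apply Theorem 5 to $\{\varphi\}$.

(1 ⇒ 2) If $\mathcal A$ is a [finite] model of $\varphi$, then so is $\Theta(\mathcal A)$. Hence $\mathcal A\models\varphi^*$.

(2 ⇒ 3) By Theorem 1, $\varphi^*\wedge\chi$ has a finite model $\mathcal B$. Apply $\Theta$ to its reduct to the signature of $\varphi$, and carry the other relations over to each copy. The result is a finite coherent union of $\mathcal B$. It satisfies $\varphi$ by Theorem 5 and $\chi$ by Proposition 2.

(3 ⇒ 1) This is trivial.

For query answering, introduce a unary symbol $P_c$ and a variable $x_c$ for each element $c$ of $D$. Let $\chi$ be
$$\exists\vec x\Big(D(\vec x)\wedge\bigwedge_cP_c(x_c)\Big)\wedge\bigwedge_{c\ne d}\neg\exists x\,(P_c(x)\wedge P_d(x))\wedge\neg\exists\vec y\Big(q(\vec y)\wedge\bigwedge_iP_{a_i}(y_i)\Big).$$
Some [finite] model of $\varphi$ contains $D$ and refutes $q[\vec a]$ iff $\varphi\wedge\chi$ has a [finite] model. The remaining assertions now follow from Theorem 1. ∎

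As in [Zhang et al., 2020], a sentence is *preserved under unions [in the finite]* if $\mathcal A\cup\mathcal B$ is a model whenever $\mathcal A$ and $\mathcal B$ are [finite] models. Either version implies preservation under coherent unions in the finite, so finite reasoning is decidable for such sentences. Unrestricted reasoning needs a further argument, since $\Theta$ uses infinitely many copies of an infinite structure.

**Theorem 9.** *Let $\varphi$ be a first-order sentence preserved under unions, and let $\chi$ be a GNFO sentence. If $\varphi\wedge\chi$ has a model, then it has a finite model. Hence $\varphi$ is finitely controllable, and satisfiability and query answering are decidable for such sentences.*

For coherent unions, in contrast, infinite families cannot be dropped from the definition.

**Proposition 10.** *There is a satisfiable first-order sentence without finite models that is preserved under coherent unions of finitely many copies. In particular, it is preserved under the isomorphic unions of [Zhang et al., 2020].*

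## 4 Applications: Data Complexity and Rewritability

The next theorem recovers the data complexity bounds of guarded languages from preservation properties alone.

**Theorem 11.** *Fix a UCQ and a first-order sentence $\varphi$ that is preserved under coherent unions [in the finite], or under unions [in the finite]. Then [finite] query answering is in coNP in the size of the database. If $\varphi$ is also preserved under direct products [in the finite], it is in PTime.*

We can also say exactly when a first-order sentence is rewritable into frontier-guarded TGDs over finite structures. On finite structures, the globally-homomorphic preimages of Zhang et al. are just the retracts. Let $\mathcal T$ be the structure with domain $\{0,1,2\}$ in which every relation consists of all tuples over $\{0,1\}$.

**Theorem 12.** *A first-order sentence is equivalent over finite structures to a finite set of frontier-guarded TGDs iff it holds in $\mathcal T$ and is preserved in the finite under retracts, direct products and coherent unions.*

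## 5 Conclusion and Related Work

We have shown that preservation under coherent unions, or under binary unions, makes query answering decidable and finitely controllable for constant-free relational first-order ontologies. Adding preservation under direct products makes it tractable in the data. Our translation is computable, but we give no elementary bound on it. We leave open whether the binary disjoint unions of Zhang et al., or their isomorphic unions, already imply decidability.

The closest work is [Zhang et al., 2020], which builds on the characterization of linear TGDs by ten Cate et al. [2015]. Console et al. [2021], Kolaitis and Pieris [2024] and Calautti et al. [2025] characterize rule languages among arbitrary classes of structures. They use locality or diagram conditions that bound the number of variables in the rules, whereas Theorem 12 has no such parameter.

Bárány et al. [2015; 2018] characterize GNFO by bisimulations, and Otto [2012; 2013] proves finite characterizations of the guarded fragment and of GNFO of bounded width. Those theorems yield an equivalent sentence in a decidable logic. Under our one-directional hypothesis no equivalent GNFO sentence need exist. Lockhart [2026], following a construction of Carter, shows that limits of hereditary free amalgamation classes are pseudofinite. Our classes of models need not be hereditary.

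Several ideas in the proofs have earlier sources. Passing to a companion structure on which a weak logic controls first-order logic is the method of Rossman [2008] and Otto [2013], and gluing copies along cosets appears in [Otto, 2012]. Lemma 7 is in the spirit of quantifier elimination for modules [Baur, 1976]. The proof of Theorem 11 labels the database with types, as in [Bienvenu et al., 2014], and uses the semilattice argument of Jeavons et al. [1997].

## A Appendix: Detailed Proofs

### A.1 Proof of Lemma 7

Write $G=G(Y)$ and $G'=G(Y')$. We first treat one round.

*Claim.* From $s,n,l,k$ one can compute $k^+\ge k$, $\ell$ and a lower bound on $M$ such that the following holds. Let $\vec g,\vec g'$ have length $n$ and be $k^+$-equivalent over $\alpha$, and let $\vec h\in G^l$. Then there is a set $L\subseteq Y$ of size at most $\ell$ such that, for every partial bijection $\beta\supseteq\alpha$ whose domain contains $L$, some $\vec h'$ makes $\vec g\vec h$ and $\vec g'\vec h'$ $k$-equivalent over $\beta$.

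*Choice of $L$.* By (S4), there are boundedly many choices for the linear forms of a system of size at most $k$ in $n+l$ variables. For each choice we build a tree of parameter vectors with root $(*,\dots,*)$. If the system with parameters $\vec z$ holds of $\vec g\vec h$, then $\vec z$ is a leaf. Otherwise, by (S2), we can choose a small summand of $G$ in which it fails. The children of $\vec z$ arise by replacing one $*$ with an element of the support of that summand. The tree has depth at most $k$ and degree at most $ks$. Let $L$ consist of all elements that occur in these trees.

Suppose the system holds with parameters $\vec z^{\,+}$, and let $\vec z$ be a failing vertex that agrees with $\vec z^{\,+}$ wherever it is not $*$. Then some child of $\vec z$ also agrees with $\vec z^{\,+}$ in this sense, for otherwise the two systems would coincide in the chosen summand. Descending from the root and using (S3), we obtain:

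**(K)** A system of size at most $k$ that holds of $\vec g\vec h$ still holds when its parameters outside $L$ are replaced by $*$.

*Choice of $\vec h'$.* Consider all systems with at most $k$ constraints, at most $k$ unknowns and parameters in $L\cup\{*\}$ that hold of $\vec g\vec h$. Let $\Sigma^+$ be their conjunction, with the unknowns kept disjoint. Its size is computably bounded, and we let $k^+$ be this bound plus $k$. Treating the variables for $\vec h$ as unknowns, $k^+$-equivalence gives a tuple $\vec h^\circ$ such that $\beta\Sigma^+$ holds of $\vec g'\vec h^\circ$.

Let $\mathcal P$ be the set of pairs $(V,\vec e)$ such that $V$ is a small bundle on some $\mathbb F_2^d$ with support in $L$, $\vec e\in V^l$, and $\Sigma^+$ holds of $(\vec 0,\vec e)$ in $V$. Let $\beta V$ be the bundle over $Y'$ obtained by renaming the support along $\beta$. The size of $\mathcal P$ is computably bounded. So for large $M$, Lemma 6 gives
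$$G'=G^\circ\oplus\bigoplus_{(V,\vec e)\in\mathcal P}\beta V\qquad\text{with }\vec g',\vec h^\circ\text{ in }G^\circ .$$
Let $\vec h'$ have component $\vec h^\circ$ in $G^\circ$ and component $\vec e$ in the summand indexed by $(V,\vec e)$. By (S2), $\beta\Sigma^+$ holds of $\vec g'\vec h'$. Together with (K) and (S3), this gives one direction of $k$-equivalence.

*The other direction.* Let $T'$ have size at most $k$ and hold of $\vec g'\vec h'$, and put $T=\beta^{-1}T'$. Apply $k^+$-equivalence to $\beta\Sigma^+\wedge T'$, with the variables for $\vec h'$ as unknowns. We get a tuple $\vec h_1$ such that $\Sigma^+$ and $T$ both hold of $\vec g\vec h_1$. By (S1), $\Sigma^+$ holds of $(\vec0,\vec h-\vec h_1)$.

Let $V$ be one of the small summands of $G$, and let $\vec e$ be the component of $\vec h-\vec h_1$ in it. Obtain $V^L$ from $V$ by setting the subspaces outside $L$ to $0$. Then $(V^L,\vec e)\in\mathcal P$, so by (S2) $T'$ holds of $(\vec 0,\vec e)$ in $\beta V^L$. Each subspace $(\beta V^L)_z$ is either $0$ or $V_{\beta^{-1}z}$. Hence $T$ holds of $(\vec0,\vec e)$ in $V$. By (S2), $T$ holds of $(\vec0,\vec h-\vec h_1)$, and by (S1) it holds of $\vec g\vec h$. This proves the claim.

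*The strategy.* Put $k_r=k$ and $k_{j-1}=k_j^+$, computed with $n=(j-1)l$. Let $l'$ be $l$ plus the largest $\ell$ that occurs. Duplicator keeps the chosen vectors $k_j$-equivalent after round $j$. This is true initially, since every system holds of the empty tuple.

Suppose Spoiler picks $[x_1,h_1],\dots,[x_l,h_l]$, by symmetry in $\Gamma(\mathcal Y)$. Duplicator submits $L\cup\{x_1,\dots,x_l\}$ to the given strategy, obtains $\beta$, and answers with the elements $[\beta x_i,h'_i]$. We have $[x,g]=[y,h]$ iff $x=y$ and $g-h\in G_x$, and the latter condition is a system of size $1$. So her answers define a partial bijection. ∎

### A.2 Proof of Lemma 8

Let $\Lambda$ be a finite set of GNFO formulas and let $P\subseteq Y$. A *$\Lambda$-map* from $P$ to $\mathcal Y'$ is a homomorphism $d:\mathcal Y|_P\to\mathcal Y'$ such that
$$\mathcal Y\models\theta[\vec a]\iff\mathcal Y'\models\theta[d\vec a]$$
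for all $\theta\in\Lambda$ and all guarded tuples $\vec a$ of $\mathcal Y|_P$. Such maps can be composed and restricted. By Proposition 2, projections are $\Lambda$-maps, and a homomorphism into a coherent union is a $\Lambda$-map if its composition with the projection is one. We need two further facts.

**(L1)** Suppose $\Lambda$ contains the proper subformulas of $\theta$, and $\mathcal Y\models\theta[\vec a]$. Then there is a set $P$, consisting of $\vec a$ and at most $|\theta|$ further elements, such that $\mathcal Y'\models\theta[d\vec a]$ for every $\Lambda$-map $d$ on $P$.

This follows by induction on $\theta$, putting the existential witnesses into $P$. A guarded negation is evaluated at a guarded tuple of $\mathcal Y|_P$, where $d$ preserves falsity.

**(L2)** From $\Lambda$ and $n$ one can compute a finite set $\Lambda[n]\supseteq\Lambda$ of GNFO formulas with the following property. If a partial map $\alpha$ from $\mathcal Y$ to $\mathcal Y'$ respects $\Lambda[n]$, then every $P\subseteq Y$ of size at most $n$ has a $\Lambda$-map to $\mathcal Y'$ that agrees with $\alpha$ wherever both are defined.

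Indeed, conjoin the facts of $\mathcal Y|_P$ with the truth values of $\Lambda$ on its guarded tuples, and existentially quantify the elements outside the domain of $\alpha$. This is a GNFO formula, and only finitely many such formulas arise.

**Set-up.** It suffices to treat the formulas $\exists\vec y\,\tau$, with $\tau\in\Phi_0$, from which $\Delta_1$ is built. Let $\Lambda$ consist of $x=y$ and the GNFO formulas in these $\tau$, with all their subformulas. Let $K_i$ and $K'_i$ be the domain and range of $\alpha_i$. On both sides, let $\pi_i$ be the projection from level $t$ to level $i$.

Suppose $\mathcal Y_t\models\tau[\vec a,\vec c\,]$ with $\vec a$ in $K_t$. By symmetry it is enough to show $\mathcal Y'_t\models\exists\vec y\,\tau[\alpha_t\vec a]$. By (L1), there is a nonempty set $W$ of computably bounded size, containing $\vec a\vec c$, such that $\Lambda$-maps on $W$ preserve all $\Lambda$-formulas that are true of tuples from $\vec a\vec c$. Let $n$ be this bound plus the largest length of a formula in $\Lambda$. Put
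$$t=2n,\qquad\Lambda'=\Lambda[n],\qquad\Lambda^*=\Lambda'[n].$$
Let $s$ bound the number of nodes of an $n$-element structure. Let $k$ bound the sizes of the systems $S$ and $R$ below. These bounds depend only on $n$ and the signature.

**Step 1: mapping $W$ to the other side.** We construct $\Lambda'$-maps $h_i$ from $W$ to $\mathcal Y'_i$, each projecting to the previous one, such that
$$\pi_iw\in K_i\ \text{ implies }\ h_iw=\alpha_i\pi_iw.\tag{1}$$
For $h_0$, apply (L2) to $\pi_0W$ and compose with $\pi_0$.

Suppose $h_i$ is given, and write $G=G(Y_i)$ and $G'=G(Y'_i)$. Write $\alpha_{i+1}$ as $u=[x_u,g_u]\mapsto[\alpha_ix_u,g'_u]$ with $k$-equivalent tuples of vectors. Let
$$B=\{w\in W:\pi_{i+1}w\in K_{i+1}\}.$$
For a map $d$ on $W$, let $S(d)$ be the following system, with an unknown $\xi_\nu$ for each node $\nu$ of $\mathcal Y_t|_W$:
$$\xi_f-\xi_w\in G_{d(w)}\quad(w\text{ an entry of the fact }f),\qquad\xi_w=g_{\pi_{i+1}w}\quad(w\in B).$$
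Let $S'(d)$ be the same system with $G'$ and $g'_u$ in place of $G$ and $g_u$.

Since $\pi_{i+1}$ is a homomorphism, $S(\pi_i)$ has a solution $\omega$ with $\pi_{i+1}w=[\pi_iw,\omega_w]$. By $k$-equivalence, (1) and (S3), $S'(h_i)$ has a solution $\rho$.

Let $U$ have a basis vector $e_\nu$ for each node $\nu\notin B$, and put $e_w=0$ for $w\in B$. Define
$$U_x=\operatorname{span}\{e_f-e_w:\ w\text{ an entry of }f,\ h_iw=x\}.$$
This is a small bundle over $Y'_i$. By Lemma 6 we can write $G'=G^\circ\oplus U$ with all $g'_u$ and all $\rho_\nu$ in $G^\circ$. Then $\rho+e$ also solves $S'(h_i)$. Put
$$h_{i+1}w=[h_iw,\ \rho_w+e_w].$$
This map sends a fact $f$ to a fact of the copy $\rho_f+e_f$, and it projects to $h_i$. So it is a $\Lambda'$-map, and it satisfies (1). Finally let $h=h_t$.

The construction used only $|W|\le n$. Exchanging the two sides therefore gives:

**(T)** For every $P\subseteq Y'_t$ of size at most $n$ and every $i$, there is a $\Lambda$-map from $P$ to $\mathcal Y_i$ that sends $p$ to $\alpha_i^{-1}\pi_ip$ whenever $\pi_ip\in K'_i$.

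**Step 2: mapping back.** We have $h\vec a=\alpha_t\vec a$, and $h$ preserves the $\Lambda$-formulas true of tuples from $\vec a\vec c$. It remains to show that it reflects them.

Suppose $\theta\in\Lambda$ is true of a tuple from $h(\vec a\vec c)$. By (L1), there is a set $Z\supseteq hW$ of size at most $n$ such that $\Lambda$-maps on $Z$ preserve this. A *return map at level $i$* is a $\Lambda$-map $b$ from $Z$ to $\mathcal Y_i$ such that, for all $p\in Z$ and $w\in W$:

- **(a)** if $\pi_ip=h_iw$, then $bp=\pi_iw$;
- **(b)** if $\pi_ip\in K'_i$, then $bp=\alpha_i^{-1}\pi_ip$.

A return map at level $t$ satisfies $bhw=w$, and so shows that $\theta$ is true of the original tuple. Thus the following two claims finish the proof. In both, $B,U,\omega,\rho$ are the objects of Step 1 at level $i$.

*Claim 1. There is a return map at some level.*

As $i$ grows, $|\pi_iZ|$ never decreases, and the number of $p\in Z$ with $\pi_ip\in K'_i$ never increases. Since $t=2n$, there is an $i<t$ at which neither number changes from $i$ to $i+1$. For this $i$ and all $p,p'\in Z$,
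$$\pi_ip=\pi_ip'\Rightarrow\pi_{i+1}p=\pi_{i+1}p',\qquad\pi_ip\in K'_i\Rightarrow\pi_{i+1}p\in K'_{i+1}.\tag{2}$$

For $p\in Z$ with $\pi_{i+1}p=[x,g]$, let $C(p)\subseteq U$ be the coset of $U_x$ that contains the $U$-component of $g$. By (2) we have:

- **(i)** if $\pi_ip\in K'_i$, then $0\in C(p)$;
- **(ii)** if $\pi_ip=h_iw=x$, then $C(p)=e_w+U_x$.

Call $p$ *old* if $\pi_ip\in h_iW$. If $p$ is not old, then $C(p)$ is a single vector.

For $v\in U$, let $Z_v=\{p:v\in C(p)\}$. Every node of $\mathcal Y'_t|_Z$ lies within some $Z_v$, because its projection to level $i+1$ lies in one copy of $\mathcal Y'_i$. Distinct sets $Z_v$ share only old elements, whose images are prescribed by (a). So it suffices to find, on each $Z_v$ separately, a $\Lambda$-map that satisfies (a) and (b).

Consider an old $p$, with $x=\pi_ip$, and suppose $h_iw=x$ for some $w\notin B$. Let $\epsilon:U\to\mathbb F_2$ add up the coordinates at $w$ and at the facts containing $w$. As $\Lambda$ contains equality, $h_i$ is injective on the entries of each fact. Hence $\epsilon$ vanishes on all generators of $U_x$, and so it equals $1$ on $C(p)$. But $\epsilon(0)=0$, and $\epsilon(e_{w'})=0$ for $w'\ne w$. By (i) and (ii), every old $p$ is therefore of one of two kinds.

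- *First kind:* exactly one $w$ has $h_iw=\pi_ip$, and $0\notin C(p)$, so $\pi_ip\notin K'_i$.
- *Second kind:* all $w$ with $h_iw=\pi_ip$ lie in $B$. By (1), then $\pi_ip\in K'_i$, and $\pi_iw=\alpha_i^{-1}\pi_ip$ for all of them.

In either case, (a) and (b) hold at $p$ as soon as $bp=\pi_iw$ for one $w$ with $h_iw=\pi_ip$.

*Case $v=0$.* All old elements of $Z_0$ are of the second kind, so (b) implies (a). The map is given by (T).

*Case $v\neq0$.* Choose a node $\nu$ at which $v$ has a nonzero coordinate. Let $p\in Z_v$ be old, with $x=\pi_ip$. By (ii), the vectors of $C(p)$ involve only elements of $h_i^{-1}(x)$ and facts that contain such elements. So some entry $w$ of $\nu$ has $h_iw=x$. If $p\in Z_v$ is not old, then $C(p)=\{v\}$, and by (i) neither (a) nor (b) applies to $p$.

The correspondence $h_iw\mapsto\pi_iw$, for the entries $w$ of $\nu$, is a partial bijection that respects $\Lambda'$, because $h_i$ and $\pi_i$ are $\Lambda'$-maps. By (L2), some $\Lambda$-map from $\pi_iZ_v$ to $\mathcal Y_i$ agrees with it. Its composition with $\pi_i$ is the required map. This proves Claim 1.

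*Claim 2. A return map $b$ at level $i<t$ yields one at level $i+1$.*

For a map $d$ on $Z$, let $R(d)$ be the system $S(d\circ h)$, extended by an unknown $\eta_\nu$ for each node of $\mathcal Y'_t|_Z$ and by the constraints
$$\begin{aligned}
\eta_f-\eta_p&\in G_{d(p)}&&(p\text{ an entry of the fact }f),\\
\eta_p-\xi_w&\in G_{d(p)}&&(\pi_{i+1}p=h_{i+1}w),\\
\eta_p-g_u&\in G_{d(p)}&&(\pi_{i+1}p=\alpha_{i+1}u).
\end{aligned}$$
Define $R'(d)$ in the same way with $G'$ and $g'_u$. The system $R'(\pi_i)$ has a solution $(\eta,\rho+e)$, where $\eta$ represents the homomorphism $\pi_{i+1}$ on $Z$. By $k$-equivalence, (b) and (S3), $R(b)$ has a solution $(\eta^\circ,\xi^\circ)$.

We now correct $\xi^\circ$ to $\omega$. By (a), $b\circ h=\pi_i$ on $W$, so $\xi^\circ$ and $\omega$ both solve $S(\pi_i)$. Hence $\delta=\omega-\xi^\circ$ vanishes on $B$ and satisfies $\delta_f-\delta_w\in G_{\pi_iw}$ for each entry $w$ of $f$.

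Let $\mu:G'\to G$ be the linear map that is zero on $G^\circ$ and sends $e_\nu$ to $\delta_\nu$. By (a), $\mu$ maps $G'_{\pi_ip}$ into $G_{bp}$ for every $p\in Z$. Moreover $\mu g'_u=0$ and $\mu(\rho+e)=\delta$. So $(\mu\eta,\delta)$ solves $R(b)$ with every $g_u$ replaced by $0$. Adding the two solutions shows that $(\eta^\circ+\mu\eta,\ \omega)$ solves $R(b)$.

Put $b^+p=[bp,\ \eta^\circ_p+\mu\eta_p]$. The first group of constraints makes $b^+$ a homomorphism, and hence a $\Lambda$-map. The second and third groups give (a) and (b) at level $i+1$. ∎

### A.3 Proofs of Theorem 9 and Proposition 10

*Proof of Theorem 9.* We work over the joint signature of $\varphi$ and $\chi$. Let $r\geq1$ bound the arities, and let $m\ge1$ bound the quantifier rank of $\varphi$. Let $\mathcal A\models\varphi\wedge\chi$. Expand $\mathcal A$ to $\mathcal A^+$ by finitely many relations that label each node with the $m$-type of its tuple. Below, nodes refer to the original signature.

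Apply Theorem 5 to representatives of all sentences of rank at most $mr$ over the expanded signature. By Theorem 1, some finite $\mathcal B\models\chi$ agrees with $\mathcal A^+$ on all the resulting GNFO sentences. Then $\mathcal X=\Theta(\mathcal A^+)$ and $\mathcal X'=\Theta(\mathcal B)$ satisfy $\mathcal X\equiv_{mr}\mathcal X'$.

For a set $I$, let $\mathcal X[I]$ be the coherent union of the copies $x\mapsto(x,f(x))$, for all functions $f:X\to I$. Put $\mathcal S=\mathcal X'[\{1,\dots,mr\}]$. This structure is finite, and it satisfies $\chi$ by Proposition 2. Duplicator can follow her strategy on first coordinates and match equalities within each fibre, so $\mathcal X[I]\equiv_{mr}\mathcal S$ for every infinite $I$. It therefore suffices to show $\mathcal X[I]\models\varphi$ for one infinite $I$.

Take an infinite $I$ with $|I|\ge|X|$, and split it into parts $I_0,\dots,I_r$ of size $|I|$. Put $\mathcal S_j=\mathcal X[I\setminus I_j]$. For each node $\nu$ of $\mathcal S_j$, choose a copy of $\mathcal A$ in $\mathcal X$ that contains its projection, and choose a private index $i_\nu\in I_j$. Lift this copy to $\mathcal X[I]$, keeping the second coordinates of the entries of $\nu$ and using $i_\nu$ elsewhere. Let $\mathcal C_j$ be the union of the lifted copies. Over the original signature, it is $\mathcal S_j$ with a separate copy of $\mathcal A$ attached at each node. Every node of $\mathcal X[I]$ avoids some $I_j$, so $\mathcal C_0\cup\dots\cup\mathcal C_r$ is the reduct of $\mathcal X[I]$.

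Since $\mathcal S\equiv_{mr}\mathcal S_j$, every node of $\mathcal S$ has a unique label, which is realized in $\mathcal A$ and agrees with the atomic type of the node. Attach to each node a copy of $\mathcal A$ at a tuple of that type. The result $\mathcal C$ is a union of finitely many copies of $\mathcal A$, so $\mathcal C\models\varphi$.

Finally, $\mathcal C_j\equiv_m\mathcal C$. To answer a move in an attached copy, Duplicator first matches its node in the game on $\mathcal S_j,\mathcal S$, using at most $r$ moves. She then plays between the two attached copies, whose attaching tuples have the same $m$-type. Thus each $\mathcal C_j$ satisfies $\varphi$, and so does their union.

The last sentence of the theorem follows from the finite version of Theorem 4 and the encoding of queries in its proof. ∎

*Proof of Proposition 10.* Write $y\sqsubset z$ for $E(y,z)\wedge\forall w\,(E(z,w)\to E(y,w))$, and write $\sqsubseteq$ for its reflexive closure. The relation $\sqsubset$ is transitive. Consider the sentence
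$$\forall x\,\neg E(x,x)\ \wedge\ \exists x\,\forall y\,(x\sqsubseteq y\to\exists z\ y\sqsubset z).$$
It holds in $(\mathbb N,<)$ and has no finite model.

Let $\mathcal A$ be a model with witness $x$, and let $\mathcal B$ be a coherent union of finitely many copies. Clearly $E$ is irreflexive in $\mathcal B$. Colour $a\in A$ by the set of pairs $(i,j)$ with $p_i(a)=p_j(a)$. There are finitely many colours. Choose $x_0\sqsupseteq x$ so that the set of colours strictly above $x_0$ is minimal. Then every $y\sqsupset x_0$ has some $z\sqsupset y$ of the same colour.

Fix $x_1\sqsupset x_0$ and an index $i$. We show that $p_i(x_1)$ is a witness in $\mathcal B$. Suppose $p_i(x_1)\sqsubseteq p_j(y)$. Projecting to $\mathcal A$ gives $x_1\sqsubseteq y$. Take $z\sqsupset y$ of the same colour as $y$. Every copy that contains $p_j(z)$ also contains $p_j(y)$, so $p_j(y)\sqsubset p_j(z)$. ∎

### A.4 Proof of Theorem 11

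By Theorems 4 and 9, it suffices to treat finite query answering for $\varphi$ preserved under coherent unions in the finite. We may assume that $D$ is nonempty. After marking the answer tuple with fresh unary relations, we may also assume that $q$ is a sentence.

Let $\Lambda$ consist of $x=y$ and the subformulas of the GNFO sentence $\chi=\varphi^*\wedge\neg q$. Let $n$ bound the sets that (L1) gives for $\Lambda$, and put $\Lambda'=\Lambda[n]$. Let $n_1$ bound the number of nodes of an $n$-element structure, let $r$ bound the arities, and put $N=r(n_1+1)$. Let $m$ exceed by $N$ the quantifier ranks of $\varphi$, $q$ and all formulas in $\Lambda'$.

A *labelling* assigns to each node of $D$ an $m$-type with the same equality pattern as the node. Let $T$ be the $m$-type of the empty tuple in some finite model of $\varphi\wedge\neg q$. A labelling is *$T$-good* if, for every set $Q$ of at most $N$ elements, some homomorphism from $D|_Q$ to a finite structure of type $T$ sends each node to a tuple whose type is its label.

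*Claim. $D$ is contained in a finite model of $\varphi\wedge\neg q$ iff it has a $T$-good labelling for some $T$.*

From such a model we can read off a labelling. Conversely, take a $T$-good labelling and fix a finite $\mathcal B$ of type $T$. Then $\mathcal B\models\chi$. By the choice of $m$, each $D|_Q$ has a homomorphism to $\mathcal B$ itself that gives every node the $\Lambda'$-truth values of its label. For each node $\nu$, attach a separate copy $\mathcal B_\nu$ of $\mathcal B$ to $D$ along such an image of $\nu$. Let $\mathcal C$ be the union of these copies.

We show by induction on $\theta\in\Lambda$ that $\mathcal C\models\theta[\vec a]$ iff $\mathcal B_\nu\models\theta[\vec a]$, for all $\nu$ and all $\vec a$ in $\mathcal B_\nu$. Let $\Lambda_\theta$ be the set of proper subformulas of $\theta$. By the induction hypothesis, the inclusion of $\mathcal B_\nu$ in $\mathcal C$ is a $\Lambda_\theta$-map. So (L1) gives the direction from $\mathcal B_\nu$ to $\mathcal C$.

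For the other direction, take $P\subseteq C$ from (L1). Assign each node of $\mathcal C|_P$ to a copy that contains it. Let $Q$ collect the attaching elements of these copies and of $\mathcal B_\nu$, and take $e:D|_Q\to\mathcal B$ as above. For each of these copies $\mathcal B_{\nu'}$, (L2) gives a $\Lambda$-map from the subset $P\cap B_{\nu'}$ of $\mathcal B_{\nu'}$ to $\mathcal B$ that agrees with $e$. Copies meet only in $D$, so these maps combine to a map $e^*$ on $P$. By (L2) again, there is a $\Lambda$-map $c$ from $e^*P$ to $\mathcal B_\nu$ that agrees with the inverse of $e$ on the image of $\nu$.

Let $d$ be the identity on $P\cap B_\nu$, and $c\circ e^*$ elsewhere. The two definitions agree on the entries of $\nu$ in $P$. So $d$ is the identity on nodes assigned to $\mathcal B_\nu$, and it is $c\circ e^*$ on all other nodes. By the induction hypothesis, $d$ is a $\Lambda_\theta$-map to $\mathcal B_\nu$. It fixes $\vec a$, which completes the induction.

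Hence $\mathcal C\models\chi$. So $\Theta(\mathcal C)$, with all relations carried over to its copies, is a finite model of $\varphi\wedge\neg q$ that contains a copy of $D$. This proves the claim.

For each of the finitely many $T$, being $T$-good is a conjunction of polynomially many constraints from a fixed finite list. This gives the coNP bound.

Now assume preservation under direct products. The $m$-type of a tuple in a product is determined by the $m$-types of its components. So the $m$-types of each length form a finite commutative semigroup. Choose $j$ such that all $j$-th powers in the semigroups concerned are idempotent. If a finite model of $\varphi\wedge\neg q$ contains $D$, then so does its $j$-th direct power, along the diagonal. Hence we may require $T$ and all labels to be idempotent. Each constraint is then closed under the pointwise product, which is a semilattice operation on idempotents.

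Repeatedly delete, at any node, a label that occurs in no remaining tuple of some constraint on that node. If a node loses all its labels, there is no solution. Otherwise give each node the product of its remaining labels. On each constraint this is the product of all its remaining tuples, so it is a solution. The procedure runs in polynomial time. ∎

### A.5 Proof of Theorem 12

(Only-if) TGDs hold in $\mathcal T$ and are preserved under retracts and direct products. Proposition 2 covers coherent unions.

(If) Let $\varphi$ have the stated properties. Every finite $\mathcal A$ is a retract of $\Theta(\mathcal A)$, so $\varphi$ and $\varphi^*$ agree on finite structures. We first extend the preservation properties of $\varphi^*$ to all structures.

*Claim 1. $\varphi^*$ is preserved under direct products.*

For every GNFO formula $\theta$ there are finitely many pairs $(\theta_j,\theta'_j)$ of GNFO formulas such that $\theta$ holds of a tuple in $\mathcal A\times\mathcal B$ iff, for some $j$, $\theta_j$ and $\theta'_j$ hold of its two components. This follows by induction. For $\alpha\wedge\neg\theta$, take the pair
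$$\Big(\alpha\wedge\bigwedge_{j\in J}\neg\theta_j,\ \ \alpha\wedge\bigwedge_{j\notin J}\neg\theta'_j\Big)$$
for each set $J$ of indices. Apply this to $\neg\varphi^*$. A counterexample to the claim would make both $\varphi^*\wedge\theta_j$ and $\varphi^*\wedge\theta'_j$ satisfiable for some $j$. By Theorem 1 there would be a finite counterexample.

Call a substructure $\mathcal A$ of $\mathcal B$ *pure* if every CQ with parameters in $A$ that holds in $\mathcal B$ also holds in $\mathcal A$.

*Claim 2. $\varphi^*$ is preserved under pure substructures.*

Suppose $\mathcal A$ is pure in $\mathcal B$, with $\mathcal B\models\varphi^*$ and $\mathcal A\models\neg\varphi^*$. We may assume that $\mathcal B$, with a predicate for $A$, is $\omega$-saturated. Write $\vec b\preceq\vec a$ if every CQ true of $\vec b$ in $\mathcal B$ is true of $\vec a$ in $\mathcal A$. By purity, $\vec a\preceq\vec a$. By saturation, if $\vec b\preceq\vec a$, then for every $b\in B$ there is an $a\in A$ with $\vec bb\preceq\vec aa$.

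Let $\mathcal C$ have as elements the pairs $(b,a)$ with $b\preceq a$. Let $R$ hold of a tuple of pairs $(\vec b,\vec a)$ iff $\vec b\in R^{\mathcal B}$ and $\vec b\preceq\vec a$. By simultaneous induction on GNFO formulas, $\mathcal C\models\theta[(\vec b,\vec a)]$ implies $\mathcal B\models\theta[\vec b]$, and the converse holds when $\vec b\preceq\vec a$. The negation step uses that $\vec b\preceq\vec a$ for all guarded tuples of $\mathcal C$. So $\mathcal C\models\varphi^*$. The maps $a\mapsto(a,a)$ and $(b,a)\mapsto a$ make $\mathcal A$ a retract of $\mathcal C$.

Encode the domains of $\mathcal A$ and $\mathcal C$ by a unary relation $U$ and a binary relation $F$. Encode their relations by symbols $R_1$ and $R_2$. The resulting structure satisfies $\exists y\,U(y)$ and the rules
$$F(x,y)\to U(y),\qquad U(y)\to F(y,y),$$
$$R_2(\vec x,\vec y)\to R_1(\vec y)\wedge\bigwedge_iF(x_i,y_i),\qquad R_1(\vec y)\to R_2(\vec y,\vec y).$$
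It also satisfies the statements that $\varphi^*$ fails on $U$ and holds on $F$. All these are GNFO sentences. For the last one, replace variables by pairs, relativize quantifiers to $F$, and use $F$ as the guard where an equality was used. By Theorem 1 they have a common finite model. It encodes a finite model of $\varphi$ with a retract that violates $\varphi$, a contradiction.

*Claim 3. $\varphi^*$ is equivalent to a finite set of rules $\forall\vec x(\beta\to q)$, where $\beta$ is a conjunction of relational atoms and $q$ is $\bot$ or a CQ. In each rule, $q$ has at most one free variable, or its free variables occur together in an atom of $\beta$.*

Let $\mathcal A$ satisfy all rules of this form that follow from $\varphi^*$. By compactness, it suffices to show $\mathcal A\models\varphi^*$.

We first find $\mathcal B\models\varphi^*$ and a homomorphism $h:\mathcal A\to\mathcal B$ such that, for each guarded $\vec a$, every CQ true of $h\vec a$ is true of $\vec a$. A finite part of this requirement mentions finitely many facts $\beta$, which we take to include the relevant guards, and finitely many false queries $q_j[\vec a_j]$. The rules $\beta\to q_j$ and $\beta\to\bot$ fail in $\mathcal A$. So each of them fails in some model of $\varphi^*$. By Claim 1, the product of these models meets the finite part. Compactness now gives $\mathcal B$ and $h$.

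The map $h$ is injective on guarded tuples. For each node of $\mathcal A$, take a fresh copy of $\mathcal B$ and rename $h(a)$ to $a$ for the entries $a$ of that node. The union $\mathcal C$ of these copies is a coherent union of $\mathcal B$, so $\mathcal C\models\varphi^*$. It contains all facts of $\mathcal A$. A match of a CQ in $\mathcal C$ splits into matches within single copies. Each of these is a CQ on a guarded tuple of $\mathcal A$, so it can be moved into $\mathcal A$ while fixing that tuple. Hence $\mathcal A$ is a pure substructure of $\mathcal C$, and Claim 2 gives $\mathcal A\models\varphi^*$.

Finally, all these rules hold in $\mathcal T$, so no head is $\bot$. Remove the equalities that involve existential variables by substitution. No equality between distinct universal variables remains, as we see by giving them the values $0$ and $1$. No universal variable outside $\beta$ occurs in a relational atom of the head, as we see by giving it the value $2$. After deleting trivial equalities, unused variables and rules with empty heads, we are left with frontier-guarded TGDs. ∎
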